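# REPETITIVE PLAY OF AN UNKNOWN GAME: WHEN AN OPPONENT IS STRONGER THAN NATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repetitive play is studied for games with mean losses in $[0,1]$, arbitrary strategy sets, and arbitrary feedback. An opponent has *range* $s$ if, once his private randomization is fixed, each of his moves can take at most $2^s$ values. An opponent with $s$ bits of memory is an example. From any $k$-play rule whose expected average regret against Nature is at most $\rho$, we construct, without knowledge of the game, a rule for $n=2k,3k,\dots$ plays whose expected average regret against such opponents is at most $\rho+k^{-1/2}+5k\sqrt{s/n}$. At fixed accuracy, the resulting number $k^2s$ of plays is optimal up to logarithmic factors.

For a nondecreasing sequence $s_t$, every game solvable against Nature is solvable against opponents of range $s_t$ if and only if $s_t/t\to0$. In particular, there is a denumerable game with average regret $O(\sqrt{\ln n/n})$ against Nature in which a single opponent defeats every rule. No such game exists if the player observes just a loss with finitely many values and countably valued side information determined by the opponent's move.

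## CONTENTS

I. Introduction
II. Prerequisites
III. The Strategic Rule
IV. Some Auxiliary Results
V. Main Theorems
VI. Concluding Remarks
References

## Chapter I

## INTRODUCTION

A player who repeats a game may face two kinds of adversary. *Nature* fixes all her moves in advance. An *opponent* chooses each move after watching the earlier plays. In both cases the player tries to keep his average loss from exceeding that of the best fixed strategy against the moves actually made. The excess is his regret, and we call the game solvable if the regret can be made arbitrarily small.

When the player is told every move, the two adversaries are equally strong ([6], Lemma 4.1). With less information, he must remember the results of his own random experiments, and an opponent can react to these results.

This difficulty appears in the 1967 report of B. O. Šubert [13]. His player knows only his own finite set of strategies and is told only his own random loss. Šubert's rule is asymptotically optimal against Nature, but an example of T. M. Cover shows that it fails in matching pennies against an opponent who remembers one bit. The report ends with two questions: how far the results extend to infinite games, and whether optimality can be retained against an opponent.

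For finite strategy sets the second question has an affirmative answer; see Auer, Cesa-Bianchi, Freund, and Schapire [1], and Baños [2] for the weaker goal of attaining the value. The closest results beyond this case are the following.

- Foster, Rakhlin, Sekhari, and Sridharan [8] treat general feedback. Their upper bounds involve the logarithm of the number of strategies.
- Hanneke and Wang [9] characterize the games solvable against Nature from noisy losses alone. They obtain the same condition for an opponent, at least when the strategy set is countable.
- Filmus, Hanneke, Mehalel, and Moran [7] separate the two adversaries by a finite factor in classification. Shao, Fang, Lin, and Tao [12] show that learnability in a set-valued prediction model depends on whether the predictions are made public. In both works a realizability condition constrains the sequence of moves.

We take Šubert's two questions together and ask when solvability against Nature implies solvability against an opponent, the sequence of moves being unconstrained. We measure an opponent by his *range*, the number of bits through which the past play can influence one move. Nature has range $0$, and Cover's opponent has range $1$. For mean losses in $[0,1]$ we prove the following.

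(1) Any $k$-play rule for Nature can be turned, without knowledge of the game, into a rule for opponents of range $s$. At fixed accuracy, of the order of $k^2s$ plays suffice, whatever the sizes of the strategy sets (Theorem 1).

(2) Solvability against Nature does not imply solvability against an opponent, even for a denumerable game in which the player is told only his loss (Theorem 2).

(3) The implication holds for all games exactly when the prescribed nondecreasing bound on the range is sublinear in time (Theorem 3).

(4) The number $k^2s$ cannot be reduced by more than logarithmic factors, even by a player who knows the game (Theorem 4).

(5) The range need not be restricted if the player observes just a loss with finitely many values and countably valued side information determined by the move (Theorem 5).

The rule in (1) is simple. The player keeps many independent copies of the given rule and hands each play to a copy drawn at random. The opponent may know the state of every copy, but he does not know which is next, and a move of small range cannot be aimed at many copies at once.

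Interleaved copies were used for delayed feedback in [14]. In data streams, multiple copies serve as a protection against adaptivity in [10], and adversaries of small memory are studied in [3]. Our analysis is closest to that of Ben-Eliezer and Yogev [4], who control averages over a random sample of an adaptive stream by martingales and a union bound. Here we must control an arbitrary bounded function of an entire interaction. The new step is to compare each copy with a fictitious sample of twice its size (Lemma 2), which gives the correct power of $k$.

Chapter II fixes the model, and Chapter III defines the rule. Chapter IV contains the lemmas, Chapter V the theorems, and Chapter VI some comments.

## Chapter II

## PREREQUISITES

### A. Notation

All spaces are standard Borel, and all maps and kernels defining games, rules, and opponents are measurable. Infima over strategies are then universally measurable. We write $x_+=\max(x,0)$. The letter $C$ denotes absolute constants.

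Besides the Chernoff and bounded-differences inequalities, we use three known facts.

**(E)** Suppose that the gains of $N$ experts lie in an interval of length $b$ and are all revealed after each of $n$ plays. Exponential weighting chooses distributions over the experts whose total mean gain is, for every sequence, at least that of the best expert less $b\sqrt{(n/2)\ln N}$ ([6], Theorem 2.2).

**(M)** Suppose that $N$ martingales start at zero and that each increment lies, given the past, in an interval of length $b$. Their expected maximum at time $n$ is at most $b\sqrt{(n/2)\ln N}$. This follows from Hoeffding's lemma.

**(B)** Suppose that $N\ge2$ arms have losses in $[0,1]$, which may depend on the past play, and that only the loss of the chosen arm is revealed. There is a rule whose total loss in $n$ plays exceeds that of the best arm in hindsight by at most $C\sqrt{nN\ln N}$ in expectation ([1]; [5], Chapter 3).

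### B. The Generic Game

A generic game consists of a set $\Theta$ of moves, a set $A$ of strategies, a mean loss $w:\Theta\times A\to[0,1]$, and, for each $(\vartheta,a)$, the law of an observation $Y$. In the model of [13], $Y$ is a random loss with mean $w(\vartheta,a)$.

A *mixture* is a finitely supported probability on $\Theta$, and a *mixed strategy* is a probability on $A$. We extend $w$ to both by integration. The minimum functional is

$$\varphi(\tau)=\inf_{a\in A}w(\tau,a). \tag{2.1}$$

It is concave.

In our examples $w$ takes the values $0$ and $1$, and the player observes $w(\vartheta,a)$ together with a random *message* $X$ from a countable set. Such a game can be put into the form of [13]. Take an injection $\chi$ of the messages into $(0,1/2)$ and set

$$W=w(\vartheta,a)\pm\chi(X), \tag{2.2}$$

with an independent fair sign. Then $W$ is a bounded random loss with mean $w(\vartheta,a)$. Observing it amounts to observing $w(\vartheta,a)$, the message, and the irrelevant sign.

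### C. The Sequential Game

At play $t$ the move $\vartheta_t$ and the strategy $a_t$ are chosen simultaneously. The observation $Y_t$ is then drawn afresh from its law. A *rule* gives the distribution of $a_t$ as a function of $(a_r,Y_r)_{r<t}$. With $\tau_n$ the empirical distribution of $\vartheta_1,\dots,\vartheta_n$, the regret is

$$R_n=\frac1n\sum_{t=1}^n w(\vartheta_t,a_t)-\varphi(\tau_n). \tag{2.3}$$

By concavity of $\varphi$, if the plays are partitioned in any way, then $nR_n$ is at most the sum of the corresponding unnormalized regrets of the parts. We call this property *subadditivity*.

For $\rho\ge0$, a *$(k,\rho)$-rule* is a rule with $E R_k\le\rho$ for every fixed sequence of $k$ moves. Restarting it $l$ times gives an $(lk,\rho)$-rule. The game is *solvable against Nature* if for every $\rho>0$ it has a $(k,\rho)$-rule for some $k$.

An *opponent* draws a private random element $\omega$ in advance and chooses $\vartheta_t$ as a function of $\omega$ and $(a_r,Y_r)_{r<t}$. He has *range* $s_t$ if, for every $\omega$ and $t$, this function takes at most $2^{s_t}$ values. These values may depend on $\omega$ and $t$, and they are unknown to the player.

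In particular, an opponent has range $s_t$ if he retains only $s_t$ bits about the past play, with free access to $\omega$ and to a clock. So does an opponent of unlimited memory who uses at most $2^{s_t}$ moves.

The game is *solvable against a class of opponents* if one rule gives $\limsup R_n\le0$ almost surely against every member of the class. Thus we require only the upper half of the convergence in [13]. Random losses with bounded second moments may replace their means in this definition, by the martingale strong law.

## Chapter III

## THE STRATEGIC RULE

Let a rule for $k$ plays be given; we call it the *basic rule*. Let $K\ge2$ and $n=kK$. The player keeps $K$ copies of the basic rule.

**Strategic rule $(*)$.** Before play $t$, draw $I_t$ uniformly from $\{1,\dots,K\}$, independently of the past. If copy $I_t$ has made fewer than $k$ plays, let it choose $a_t$ from its own earlier strategies and observations, and give $Y_t$ to this copy alone. Otherwise use an arbitrary fixed strategy, and call the play a *surplus play*.

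For the analysis, define a *record* to be a sequence $h$ of at most $k$ triples $(\vartheta,a,y)$. Let $h_j(t)$ be the record of copy $j$ after play $t$, surplus plays being omitted.

For a bounded function $U$ on records, let $T_\vartheta U(h)$ be the expected value of $U$ after $h$ has been extended by one play of the basic rule against $\vartheta$. If $h$ already has length $k$, put $T_\vartheta U(h)=U(h)$.

## Chapter IV

## SOME AUXILIARY RESULTS

**Lemma 1.** For $0<x\le3$,

$$x^{1/4}\le1+\tfrac12\ln\frac{1+x}{2}. \tag{4.1}$$

**Proof.** The derivative of the right side minus the left side has the sign of $2x^{3/4}-1-x$. This function is concave, vanishes at $1$, and is positive at $3$. It is therefore negative on $(0,1)$ and positive on $(1,3]$. Hence the difference is smallest at $x=1$, where it is zero. ∎

Let $F$ be a function on records with $|F|\le1$. Given a fixed sequence $\vartheta_1,\dots,\vartheta_n$, retain each term independently with probability $1/K$. Run a fresh copy of the basic rule against the retained terms, stopping after $k$ of them if there are more. Denote the expected value of $F$ at its final record by $\bar F(\vartheta_1,\dots,\vartheta_n)$.

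This quantity involves only play against Nature. The next lemma shows that it also governs the actual copies.

**Lemma 2.** Let the rule $(*)$ be used against an opponent of constant range $s$, and let $\bar F$ be evaluated at the moves actually made. For $0<\lambda\le1/2$,

$$E\exp\left\{\frac{\lambda K}{4}\left[\frac1K\sum_{j=1}^K F(h_j(n))-\bar F-\lambda\right]\right\}\le4^{sk}. \tag{4.2}$$

**Proof.** Condition on $\omega$. Then $\vartheta_t$ is determined by the past and lies in a fixed set $\Theta_t$ of at most $2^s$ elements.

A *plan* $p$ consists of a set $G\subset\{1,\dots,n\}$ and a move $p_t\in\Theta_t$ for each $t\in G$. For a plan $p$, define nonrandom functions on records by $U_n^p=1+\lambda F$ and

$$U_{t-1}^p=\begin{cases}\tfrac12\left(U_t^p+T_{p_t}U_t^p\right),&t\in G,\\[2pt] U_t^p,&t\notin G.\end{cases} \tag{4.3}$$

Thus $U_t^p(h)$ is the expected final value of $1+\lambda F$ when a copy with record $h$ meets each planned move after time $t$ with probability $1/2$. Its values lie in $[1/2,3/2]$, and it depends only on the part of the plan after $t$.

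First we attach a supermartingale to each fixed plan. Put

$$\Delta_t^p=\frac14\sum_{j=1}^K\ln\frac{U_t^p(h_j(t))}{U_t^p(h_j(t-1))},\qquad x_{tj}^p=\frac{T_{\vartheta_t}U_t^p(h_j(t-1))}{U_t^p(h_j(t-1))},$$

$$D_t^p=\frac1{2K}\sum_{j=1}^K\ln\frac{1+x_{tj}^p}{2}.$$

The numbers $x_{tj}^p$ lie in $[1/3,3]$ and are determined before play $t$. Only copy $I_t$ can change at that play, and $I_t$ is uniform given the past. By Jensen's inequality and Lemma 1,

$$E\{e^{\Delta_t^p}\mid\text{past}\}\le\frac1K\sum_j(x_{tj}^p)^{1/4}\le1+D_t^p\le e^{D_t^p}.$$

Therefore

$$Ee^{M^p}\le1,\qquad\text{where }M^p=\sum_{t=1}^n(\Delta_t^p-D_t^p). \tag{4.4}$$

For a set $G$, let $p(G)$ be the random plan which assigns to each $t\in G$ the actual move $\vartheta_t$. There are at most $2^{s|G|}$ plans with a given $G$, so (4.4) gives

$$Ee^{M^{p(G)}}\le2^{s|G|}.$$

Now let $G$ contain each $t$ independently with probability $2/K$, independently of the play. Write $E_G$ for the average over $G$ with the play held fixed. Since $E_G|G|=2k$, Jensen's inequality applied to $M^{p(G)}-s|G|\ln2$ yields

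$$E\exp\{E_GM^{p(G)}\}\le4^{sk}. \tag{4.5}$$

It remains to evaluate the exponent, which we do for a fixed course of the whole play. Set

$$\Psi_t=\frac14E_G\sum_{j=1}^K\ln U_t^{p(G)}(h_j(t)).$$

The numbers $x_{tj}^{p(G)}$ depend on $G$ only through its elements larger than $t$. Under $E_G$ they are therefore independent of the event $t\in G$. On that event the planned move is $\vartheta_t$. Hence, by (4.3),

$$\frac14E_G\sum_j\ln\frac{U_{t-1}^{p(G)}(h_j(t-1))}{U_t^{p(G)}(h_j(t-1))}=\frac2K\cdot\frac14E_G\sum_j\ln\frac{1+x_{tj}^{p(G)}}2=E_GD_t^{p(G)}.$$

It follows that $\Psi_t-\Psi_{t-1}=E_G\big(\Delta_t^{p(G)}-D_t^{p(G)}\big)$, and so

$$E_GM^{p(G)}=\Psi_n-\Psi_0. \tag{4.6}$$

Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\Psi_n\ge\frac\lambda4\sum_jF(h_j(n))-\frac{K\lambda^2}{4}.$$

Retaining a move with probability $2/K$ and then with probability $1/2$ retains it with probability $1/K$. Thus $E_GU_0^{p(G)}(\varnothing)=1+\lambda\bar F$, whence $\Psi_0\le K\lambda\bar F/4$. Substituting these two bounds into (4.6) and (4.5) proves (4.2). ∎

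The last lemma is needed only for Theorem 5. Fix a $(k,\rho)$-rule with $0<\rho\le1$. For mixtures $\sigma_1,\dots,\sigma_{i-1}$, let $\alpha(\sigma_1,\dots,\sigma_{i-1})$ be the law of its $i$-th strategy when the earlier moves are drawn independently from these mixtures. Averaging the guarantee of the rule and using the concavity of $\varphi$, we obtain, for all mixtures $\sigma_1,\dots,\sigma_k$,

$$\frac1k\sum_{i=1}^kw\big(\sigma_i,\alpha(\sigma_1,\dots,\sigma_{i-1})\big)\le\varphi\Big(\frac1k\sum_{i=1}^k\sigma_i\Big)+\rho. \tag{4.7}$$

**Lemma 3.** Let $\mu$ be a mixed strategy, let $\Gamma\ge1$, and put $N=\lceil2k\Gamma/\rho\rceil$. There is a set $\Lambda(\mu)$ of at most $N^k$ mixed strategies such that

$$\min_{\beta\in\Lambda(\mu)}w(\sigma,\beta)\le w(\sigma,\nu)+2\rho \tag{4.8}$$

for every mixture $\sigma$ and every mixed strategy $\nu\le\Gamma\mu$.

**Proof.** Choose pairs $(\sigma_i,\nu_i)$ with $\nu_i\le\Gamma\mu$ successively. At each step, let $\Lambda$ consist of the values of $\alpha$ on all subsequences of length less than $k$ of the mixtures already chosen, including the empty one. If some pair violates (4.8) for this $\Lambda$, choose it next. It suffices to show that fewer than $N$ pairs can be chosen.

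Suppose that $N$ pairs have been chosen, and put

$$B_i=\{a:\ w(\sigma_i,a)\le w(\sigma_i,\nu_i)+\rho\}.$$

Markov's inequality gives $\nu_i(B_i)\ge\rho/2$, so $\mu(B_i)\ge\rho/(2\Gamma)$ and $\sum_i\mu(B_i)\ge k$. Hence some $a$ belongs to $k$ of these sets, with indices $i_1<\dots<i_k$.

Apply (4.7) to this subsequence. Using $a$ in (2.1), we see that the right side is at most $k^{-1}\sum_lw(\sigma_{i_l},\nu_{i_l})+2\rho$. The left side is strictly larger, because each pair violated (4.8) when it was chosen. This is a contradiction. ∎

## Chapter V

## MAIN THEOREMS

**Theorem 1.** Let the basic rule be a $(k,\rho)$-rule, and let $n=kK$ with $K\ge2$. Against every opponent of range $s$, the rule $(*)$ satisfies

$$ER_n\le\rho+\frac1{\sqrt k}+5k\sqrt{\frac sn}, \tag{5.1}$$

and, for every $z>0$,

$$P\left\{R_n>\rho+\frac1{\sqrt k}+6\sqrt{\frac{k^2s+kz}{n}}\right\}\le2e^{-z}. \tag{5.2}$$

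**Proof.** Let $F(h)$ be the unnormalized regret of the plays in $h$, divided by $k$. Then $|F|\le1$. If $L$ is the number of surplus plays, subadditivity gives

$$R_n\le\frac1K\sum_jF(h_j(n))+\frac Ln. \tag{5.3}$$

Let $N$ be binomial with parameters $n$ and $1/K$. Its mean is $k$ and its variance is at most $k$, so

$$E(N-k)_+=E(k-N)_+\le\sqrt k/2.$$

In particular, $EL/n\le1/(2\sqrt k)$.

Against a fixed sequence of $l\le k$ moves, the expected value of $F$ is at most $\rho+(k-l)/k$. To see this, append $k-l$ arbitrary moves. The player's total loss does not decrease, and the smallest total loss of a fixed strategy increases by at most $k-l$. Consequently, for every sequence of $n$ moves,

$$\bar F\le\rho+\frac1{2\sqrt k}. \tag{5.4}$$

Lemma 2 and Jensen's inequality now give

$$ER_n\le\rho+\frac1{\sqrt k}+\lambda+\frac{4sk\ln4}{\lambda K}.$$

Take $\lambda=2\sqrt{sk\ln4/K}$, or let $\lambda\to0$ if $s=0$. The last two terms sum to $4k\sqrt{s\ln4/n}\le5k\sqrt{s/n}$. If this $\lambda$ exceeds $1/2$, the right side of (5.1) exceeds $1$ and there is nothing to prove.

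For (5.2), use Markov's inequality in Lemma 2 with $\lambda=2\sqrt{(sk\ln4+z)/K}$; the case $\lambda>1/2$ is again trivial. Except with probability $e^{-z}$,

$$\frac1K\sum_jF(h_j(n))\le\bar F+4\sqrt{\frac{k^2s\ln4+kz}{n}}.$$

Changing one $I_t$ changes $L$ by at most $1$. Hence $L\le EL+\sqrt{nz/2}$ except with probability $e^{-z}$. Together with (5.3) and (5.4), these bounds give (5.2). ∎

Some restriction on the opponent is necessary.

**Theorem 2.** There is a game with denumerable $\Theta$ and $A$, in which the player observes only a bounded random loss, with the following properties.

(a) For every $n\ge2$, some rule has $ER_n\le4\sqrt{\ln n/n}+8/n$ against every sequence of Nature.

(b) For every $d\ge1$, there is an opponent who retains one bit from each play and against whom every rule has $P\{R_d=1\}\ge1-2^{-d}$.

**Proof.** The strategies are the finite binary strings. A move is a pair $(y,\kappa)$, where $y$ is such a string and $0\le\kappa\le|y|$. The mean loss is $0$ if $a=y$ and $1$ otherwise. The message has two parts:

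- according to a fair coin, either the first $\kappa$ digits of $y$ or the remaining digits, with their positions;
- a uniformly random string $u$ of length $|y|$, together with the parity $u\cdot y \bmod 2$.

There is also an *idle* move, with mean loss $1$ for every strategy and a blank message. The message is conveyed by (2.2).

(a) At a play which is not idle, put $g(a)=(-1)^{u\cdot a+u\cdot y}$ if $|a|=|u|$. Put $g(a)=0$ in all other cases. The player can compute $g(a)$ for every $a$, and its conditional mean is the gain $1-w(\vartheta,a)$.

Introduce an expert for each pair $r<r'\le n$. Suppose that messages $r$ and $r'$ concern strings of equal length and together display every position. Then, after play $r'$, the expert recommends the assembled string, giving priority to message $r$ on the overlap. In all other circumstances he recommends the empty string.

Apply (E) to the estimated gains. Apply (M) to the differences between the experts' true and estimated gains. There are at most $n^2$ experts, so the player's expected total gain falls short of the expected gain of the best expert by at most $4\sqrt{n\ln n}$.

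Let $y$ be a most frequent string in Nature's sequence; if all moves are idle, the regret is zero. Group the occurrences of $y$ into consecutive pairs. A pair displays all of $y$ if the move with the larger cut shows its initial part and the other shows its final part. This has probability at least $1/4$, independently for different pairs. The best expert therefore misses at most $8$ occurrences of $y$ in expectation. This proves (a).

(b) The opponent draws $y$ uniformly among the strings of length $3d\,2^d$ and uses it throughout. The positions not yet displayed form an interval, and he always cuts at its midpoint. Exactly one half of the interval then remains undisplayed. Which half remains depends only on the coin, whose outcome he retains. After $d$ plays, $3d$ positions are still undisplayed.

Condition on the coins, the strings $u$, the signs in (2.2), the player's randomization, and all digits of $y$ outside these $3d$ positions. Then $y$ is uniform on $2^{3d}$ strings. The player's $t$-th strategy is a function of $t-1$ parities and $t-1$ binary losses, so fewer than $4^d$ strings can ever be played. The probability that $y$ is among them is at most $2^{-d}$. Otherwise the player loses every play, while $\varphi(\tau_d)=0$. ∎

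The two theorems locate the boundary exactly.

**Theorem 3.** For a nondecreasing sequence $s_t\ge0$, the following are equivalent.

(i) $s_t/t\to0$.

(ii) Every game solvable against Nature is solvable against the opponents of range $s_t$.

Moreover, in the game of Theorem 2 there is one opponent of range $t$ against whom every rule has $\limsup R_n=1$ almost surely.

**Proof.** Assume (i). For $t\ge1$ put

$$b(t)=s_{2t}+\ln(t+2),\qquad m(t)=\sqrt{t\,b(t)}.$$

Then $b(t)/m(t)\to0$ and $m(t)/t\to0$. By solvability and restarting, we can choose $(k(t),\rho(t))$-rules with $\rho(t)\to0$ and with $k(t)\to\infty$ so slowly that $k(t)^2b(t)/m(t)\to0$.

After an arbitrary first play, proceed in stages. A stage beginning after $t$ plays uses $(*)$ with the $t$-th of these rules and with $K=\max(2,\lceil m(t)/k(t)\rceil)$. Its length is asymptotic to $m(t)$. For large $t$ the opponent therefore has range at most $s_{2t}$ during the stage.

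Apply (5.2) conditionally on the past, with $z=2\ln(t+2)$. The resulting regret bounds tend to zero, and the exceptional probabilities are summable. Hence the regrets of the stages have upper limit at most zero almost surely. An unfinished stage occupies a vanishing fraction of the plays, so subadditivity gives (ii).

Now suppose that (i) fails. Choose $\delta>0$ and times $t_i$ with $s_{t_i}\ge\delta t_i$. Take them so far apart that $d_i=\lfloor\delta t_i\rfloor\ge i$ and $t_{i+1}>t_i+d_i$. In the game of Theorem 2, let the opponent carry out the attack of part (b), with a fresh string, at plays $t_i+1,\dots,t_i+d_i$. Let him be idle at all other plays.

His range during the $i$-th attack is at most $d_i\le s_{t_i}$, so he has range $s_t$. By the Borel–Cantelli lemma, every rule almost surely has mean loss $1$ at all but finitely many plays. At $n=t_i+d_i$ we have $\varphi(\tau_n)\le1-d_i/n$. Thus

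$$\limsup R_n\ge\frac{\delta}{1+\delta}\quad\text{almost surely},$$

and (ii) fails. For the last assertion, use disjoint attacks with $d_i/t_i\to\infty$. ∎

By (5.1), range $s$ does little harm when it is a small multiple of $n/k^2$. We show that a slightly larger range can defeat every rule.

**Theorem 4.** For every $0<\rho<1$ there are constants $k_0$ and $C_\rho$ with the following property. For all $k\ge k_0$ and $n\ge k^2$ there is a finite game, in which the player observes only a bounded random loss, such that

(a) the game has a $(k,\rho)$-rule;

(b) an opponent with at most $C_\rho\,n(\ln n)^2/k^2$ bits of memory forces $ER_n\ge1/2$ on every rule.

**Proof.** Put $\ell=\lfloor\rho^2k/20\rfloor$, and take $k_0$ so large that $\ell\ge4$. Let $\mathbb F$ be a field with $n^5\le|\mathbb F|\le2n^5$. Choose disjoint *layers* $Z_0,\dots,Z_\ell\subset\mathbb F$, each with $n^4$ points. All polynomials below have degree less than $4n$. As in Shamir's scheme [11], we use the fact that the values of a uniformly random polynomial at any $4n$ points are independent and uniform.

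A move is a pair $(f,J)$, where $f$ is a polynomial and $J$ is a set of at most $n$ points outside $Z_0$. A strategy is a quadruple $(g,z,u,b)$, where $g$ is a polynomial, $z\in Z_0$, $u$ lies in some layer, and $b\in\mathbb F$. The mean loss is $0$ if $g=f$ and $1$ otherwise.

The message, conveyed by (2.2), contains the *label* $f(z)$ and one further item.

- If $u\in Z_i$ with $i<\ell$, the item is a uniformly random point $v\in Z_{i+1}$ and an *answer*. The answer is $f(v)-f(u)$ if $u\notin J$. If $u\in J$, the answer is an independent uniform element of $\mathbb F$, and we call the play *jammed*.
- If $u\in Z_\ell$, the item is the polynomial $f$ itself when $b=f(u)$, and is blank otherwise.

(a) The player draws $z$ uniformly once. For each label seen he keeps a *pointer* $(u,b)$, initially equal to $(z,\text{label})$.

At play $t$ he draws $r$ uniformly from $\{1,\dots,k\}$. If $r<t$, he submits the pointer belonging to the label of play $r$. If the new label equals that label and $u\notin Z_\ell$, he replaces this pointer by $(v,b+\text{answer})$. If $r\ge t$, he submits an arbitrary pair and changes no pointer.

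He chooses $g$ by (E) with $k$ experts. Expert $r$ recommends, after play $r$, the polynomial disclosed at that play, if any. The expert is credited with gain $1$ whenever its label recurs. An expert without a polynomial recommends $0$ and is credited with nothing.

Except with probability $3/n^2$, two things hold: distinct polynomials in Nature's sequence have distinct labels, and no displayed point $v$ belongs to any of her sets $J$. Indeed, the two failure probabilities are at most $(k^2/2)\,4n/n^4$ and $k\cdot kn/n^4$. On this event every pointer belonging to a polynomial $f$ satisfies $b=f(u)$, and every credited gain is a true gain.

Let $f$ be a most frequent polynomial. At its $j$-th occurrence, the index $r$ falls on an earlier occurrence with probability $(j-1)/k$, independently for different $j$. On the above event, $\ell+1$ such hits disclose $f$. With $j_0=\lceil\sqrt{(\ell+1)k}\,\rceil$, the expected number of occurrences used up before this many hits are obtained is at most $j_0+(\ell+1)k/j_0$. Hence

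$$ER_k\le2\sqrt{\frac{\ell+1}{k}}+\frac1k+\sqrt{\frac{\ln k}{2k}}+\frac3{n^2}.$$

This is at most $\rho$ if $k_0$ is large.

(b) The opponent draws $f$ uniformly and uses it throughout. He also *marks* each play in advance, independently with probability $\min(1,4\ln n/\ell)$. Put $m=\lceil4n/\ell\rceil$. His set $J$ consists of the points $v$ displayed at marked plays among the preceding $m$ plays.

The expected number of marks in $m$ consecutive plays is at most $\mu=20n\ln n/\ell^2$, and $\mu\ge20\ln n$. By the Chernoff inequality, the probability that some such window contains more than $2\mu$ marks is at most $ne^{-\mu/3}\le n^{-5}$. In that case, which he recognizes in advance, he uses $J=\varnothing$ throughout. Thus he stores at most $2\mu$ field elements, which gives the stated memory bound.

Fix the player's randomization and the signs in (2.2). Compare the real play with an *ideal* play, defined as follows. The labels at distinct points $z$ and all the answers are independent and uniform. The points $v$ are drawn as in the real play. Every mean loss is $1$, and no polynomial is disclosed. The ideal transcript is independent of the marks.

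A *chain* is a sequence of plays $t_1<\dots<t_\ell$ with $u_{t_1}\in Z_0$ and $u_{t_{i+1}}=v_{t_i}$. Call an ideal transcript together with a marking *regular* if

1. no window contains more than $2\mu$ marks;
2. each $v_t$ differs from all earlier points $u_r$ and $v_r$;
3. every chain contains a play that would be jammed.

Condition 2 fails with ideal probability at most $2n^2/n^4$. When it holds, a chain is determined by its last play, so there are at most $n$ chains. In each chain fewer than $\ell/4$ of the gaps $t_{i+1}-t_i$ exceed $m$, and hence at least $\ell/2$ do not. Under condition 1, a mark at the beginning of such a gap jams the play at its end. The probability that none of these plays is marked is at most $n^{-2}$. Therefore

$$P_{\rm ideal}\{\text{regular}\}\ge1-n^{-5}-2n^{-2}-n^{-1}. \tag{5.5}$$

Fix a regular pair. Its transcript involves at most $3n$ evaluation points. Join $u_t$ to $v_t$ for each unjammed play that displays a point $v_t$. By condition 2 the resulting graph is a forest. Each tree is rooted at its unique point of lowest layer, and the edges along a path from the root occur in order of time. By condition 3, no tree meets both $Z_0$ and $Z_\ell$.

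The values of $f$ at the roots and its differences along the edges are an invertible linear transform of its values at the vertices. They are therefore independent and uniform. The labels and unjammed answers prescribe all the differences and some of the values at roots in $Z_0$. Given these data, $f(u)$ remains uniform for every submitted $u\in Z_\ell$. The value of $f$ at a point outside the graph also remains uniform, so each submitted $g$ equals $f$ with conditional probability at most $1/|\mathbb F|$.

It follows that the real probability of the pair is at least $1-2n/|\mathbb F|$ times its ideal probability. Summing over regular pairs and using (5.5), we find that the player loses all $n$ plays with probability at least $1/2$. Since $\varphi(\tau_n)=0$, this proves (b). ∎

The preceding games transmit long messages through the value of the loss. The last theorem shows that a fixed finite set of loss values cannot separate the two kinds of solvability, however large $A$ and $\Theta$ may be.

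**Theorem 5.** Let the observation be $Y=(x(\vartheta),W)$. Suppose that $x$ is a function with countably many values, and that the random loss $W$ has mean $w(\vartheta,a)$ and takes values in a fixed set of $q$ points of $[0,1]$.

If the game has a $(k,\rho)$-rule with $0<\rho\le1$, then for every integer $B\ge1$ there is a rule for $n=kB$ plays such that, against every opponent,

$$ER_n\le3\rho+C\sqrt{\frac{S\ln S}{B}},\qquad S=\left\lceil\frac{2kq^k}{\rho}\right\rceil^k. \tag{5.6}$$

In particular, such a game is solvable against all opponents whenever it is solvable against Nature.

**Proof.** Divide the plays into $k$ blocks of length $B$. Let $\sigma_i$ be the empirical distribution of the moves in block $i$, and put $\alpha_i=\alpha(\sigma_1,\dots,\sigma_{i-1})$.

Before block $i$, consider the following simulation of the given rule. At each step $l<i$, supply the value of $x$ from a uniformly chosen play of block $l$, together with a loss drawn uniformly from the $q$ possible values. Let $\mu_i$ be the law of the $i$-th strategy in this simulation. The player knows $\mu_i$.

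Each loss value has probability at most $1$ in the experiment defining $\alpha_i$ and probability $1/q$ in the simulation. The two experiments otherwise agree. Hence

$$\alpha_i\le q^k\mu_i. \tag{5.7}$$

During block $i$ the player applies (B), taking as arms the set $\Lambda(\mu_i)$ of Lemma 3 with $\Gamma=q^k$. Only countably many $\mu_i$ can occur, so this choice is measurable. By (B), and by (M) applied to the differences between the arms' random and mean losses, his expected average loss in the block is at most

$$E\min_{\beta\in\Lambda(\mu_i)}w(\sigma_i,\beta)+C\sqrt{S\ln S/B}.$$

By (4.8) and (5.7), the minimum is at most $w(\sigma_i,\alpha_i)+2\rho$, whatever $\sigma_i$ turns out to be. Inequality (4.7) also holds for every realized sequence of mixtures. Averaging over the blocks gives (5.6).

For the last assertion, use these rules in successive stages whose regret bounds tend to zero. Repeat each rule so often that the stage lengths $n_j$ satisfy $\sum_j n_j^2/j^2<\infty$. The martingale strong law, applied to the unnormalized regrets of the stages, and subadditivity then give $\limsup R_n\le0$ almost surely. ∎

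## Chapter VI

## CONCLUDING REMARKS

Once infinite games are admitted, the last question of [13] has a negative answer, and Theorem 3 says how strong an opponent must be to bring this about. An attack of bounded range, such as Cover's, can be repaired in every game without knowing the game. An opponent who retains one bit from every play can defeat even a player who knows the game completely.

Lemma 2 uses no property of regret. It applies to any bounded measure of the performance of an interactive procedure, and, with $-F$ in place of $F$, it gives a two-sided comparison. The doubling of the fictitious sample is essential to its proof. If each move were planned with probability $1/K$ and then met with certainty, Lemma 1 would have to be replaced by $x^{1/4}\le1+\frac14\ln x$, which is false for $x\ne1$.

Several matters are left open. Theorem 4 determines the dependence on $k$ and $s$ up to a factor $(\ln n)^2$, but not the dependence on the accuracy. The rule of Theorem 3 is given the sequence $s_t$ in advance. The rule of Theorem 5, unlike $(*)$, uses the description of the game, and the number of plays it needs is exponential in a power of $k$. We do not know whether a polynomial number suffices there.
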